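# Missing data and sparse cluster graphs: joint recoverability and cascades of missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster graphs describe a missingness mechanism when the relations between individual variables are unknown. Scott, Valdano and Assaad gave a necessary condition and a stronger sufficient condition for recovering the joint distribution from such a graph. Their sufficient condition forbids edges between missingness indicators. We introduce a structure called a *cascade*, which can be detected in polynomial time. In every cluster graph without a cascade, the joint distribution is given by an explicit formula, whatever edges join the indicators. We prove the converse for two families of graphs with confounded indicators: those without unshielded colliders among clusters, and those that leave the direction of each edge between clusters unknown. The resulting necessary and sufficient condition exploits the absence of edges between clusters and allows cycles. It also applies to variable-level graphs.

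## 1 Introduction

Surveys and cohort studies rarely record every variable for every participant, and the reasons for nonresponse often involve the unrecorded values. Missingness graphs encode assumptions about this process, from which one may try to decide whether the joint distribution is recoverable [Mohan et al., 2013; Mohan and Pearl, 2014]. A complete criterion is known for the *full law*, which includes the missingness indicators [Nabi et al., 2020]. For the joint distribution of the variables themselves, there are sound algorithms [Tian, 2016; Bhattacharya et al., 2019; Guo and Nabi, 2026] and separate lists of obstructions [Karvanen, 2026; Saki and Faghihi, 2026].

Knowledge is often available only for groups of variables. Consider a questionnaire with four modules, each causally affecting the next. Whether one module is answered depends on the true answers to another, and an unmeasured reluctance to respond affects all four. Scott et al. [2026] introduced two abstractions for such settings, the m-C-DMG and the cm-C-DMG. They proved a necessary condition and a sufficient condition for joint recoverability, and asked about completeness and algorithms. The questionnaire satisfies their first condition and fails the second. We will see that its joint distribution can be recoverable, and that one further edge can make it unrecoverable.

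We make three contributions.

1. We give a family of obstructions, the active cascades, which can involve any number of clusters (Theorem 1).
2. We show that every cluster graph without a cascade has a recovery formula (Theorem 2). This strictly extends the sufficient condition of Scott et al. and removes its restriction on edges between indicators.
3. We show that the two conditions coincide on a graphically defined class (Theorem 3). To our knowledge, no complete criterion was known for this class, even with one variable per cluster.

We do not obtain a complete criterion for all cluster graphs.

Section 2 fixes the setting and Section 3 introduces cascades. Section 4 states the recoverability results, and Section 5 discusses their limits. The proofs are in Appendix A. Appendix B compares the results with earlier criteria.

## 2 Background and preliminaries

Let $\mathbb V$ be a set of substantive variables with finite state spaces. Each partially observed variable $X$ has an indicator $R_X$, equal to $0$ when $X$ is recorded and to $1$ otherwise. We write $\mathbb R$ for the set of indicators. The *manifest distribution* is the law of $\mathbb R$ together with the recorded values.

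An *m-ADMG* is an acyclic directed mixed graph on $\mathbb V\cup\mathbb R$ in which no indicator is a parent of a substantive variable. Proxy vertices have no children, and we omit them. A *model* of an m-ADMG is a distribution that satisfies its global Markov property and is positive over complete cases: $\Pr(v,\mathbb R=0)>0$ for all $v$.

A *cluster graph* $\mathcal G$ has two kinds of vertices. The *clusters* partition $\mathbb V$, and a cluster may contain both fully and partially observed variables. Each *indicator vertex* belongs to one cluster. It is a single indicator in an m-C-DMG, and the set of all indicators of that cluster in a cm-C-DMG.

An m-ADMG is *compatible* with $\mathcal G$ if the images of its edges are exactly the edges of $\mathcal G$. Thus $\mathcal G$ may have cycles and self-loops. We assume that a compatible m-ADMG exists. Unless stated otherwise, cluster sizes are unspecified, as in Ferreira and Assaad [2025].

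**Definition 1 (Joint recoverability).** The joint distribution is *recoverable* in $\mathcal G$ if, for every compatible m-ADMG and all finite state spaces, any two models with the same manifest distribution have the same $\Pr(v)$.

A *collider path* is a path on which both edges at every intermediate vertex have an arrowhead at that vertex. A single edge counts as a collider path. It runs *through clusters* if all its intermediate vertices are clusters.

Following Scott et al., the *blocks* are the classes of the equivalence relation on indicator vertices generated by being joined by a collider path. For a block $\mathbb B$, let $\mathbb C_{\mathbb B}$ be the set of clusters with an indicator vertex in $\mathbb B$. Their two conditions are as follows.

- **(N)** No cluster is joined to one of its own indicator vertices by a collider path through clusters.
- **(S)** No cluster of $\mathbb C_{\mathbb B}$ is joined to a vertex of $\mathbb B$ by a collider path.

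They prove that (N) is necessary. They also prove recoverability when every block satisfies (S) and there is no edge or self-loop among indicator vertices.

## 3 Cascades in cluster graphs

Condition (S) forbids any cluster of a block from affecting the recording of another. We only need to forbid such effects when they spread along the graph between clusters and return to their origin. The definitions below are relative to a block $\mathbb B$.

### 3.1 Cascades and regions

**Definition 2 (Links and censoring).** Let $A,C\in\mathbb C_{\mathbb B}$.

- $A$ and $C$ are *linked* if they are distinct and joined by a collider path with no vertex in $\mathbb B$.
- $A$ *censors* $C$ if a collider path through clusters joins $A$ to some $R\in\mathbb B$, and a directed path, possibly of length zero, leads from $R$ to an indicator vertex of $C$. Here $A=C$ is allowed.

**Definition 3 (Cascade).** A *cascade* is a sequence $C_0,\dots,C_m$ of distinct clusters of $\mathbb C_{\mathbb B}$, with $m\ge0$, such that:

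- each $C_i$ with $i\ge1$ is linked to an earlier cluster and is censored by an earlier cluster, not necessarily the same one;
- $C_0$ is censored by some cluster of the sequence.

The *region* $\rho(C)$ is obtained from $\{C\}$ by repeatedly adding any cluster that is linked to a current member and censored by a current member.

**Proposition 1 (Detecting cascades).** *A cascade starts at $C$ if and only if a member of $\rho(C)$ censors $C$. Hence cascades can be detected in polynomial time. If no cascade starts at $C$, then $\rho(A)\subseteq\rho(C)\setminus\{C\}$ for every $A\in\rho(C)\setminus\{C\}$.*

**Example 1.** Let $\mathcal G_1$ describe the questionnaire. Its directed edges are

$$W_1\to W_2\to W_3\to W_4,\qquad R_{W_2}\leftarrow W_1\to R_{W_4},\qquad R_{W_1}\leftarrow W_4\to R_{W_3},$$

and any two indicator vertices are joined by a bidirected edge. The regions are

$$\rho(W_1)=\{W_1,W_2\},\quad \rho(W_2)=\{W_2\},\quad \rho(W_3)=\{W_3\},\quad \rho(W_4)=\{W_3,W_4\}.$$

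There is no cascade. Let $\mathcal G_2$ be obtained by adding $W_1\to R_{W_3}$. Then $W_1,W_2,W_3,W_4$ is a cascade.

### 3.2 Active cascades

To turn a cascade into a counterexample, we need its paths to transmit information.

**Definition 4 (Relay paths).** A *relay path* from $A$ to $A'$ is a collider path through clusters $A,Z_1,\dots,Z_k,A'$, with $k\ge1$, such that $\mathcal G$ also contains $Z_1\to\dots\to Z_k\to A'$.

- A cluster $A$ *feeds* a vertex $A'$ if $A\to A'$, or if some relay path from $A$ to $A'$ begins with $A\to Z_1$.
- Two distinct indicator vertices are *confounded* if a bidirected edge or a relay path joins them.
- An indicator vertex $R$ is *self-confounded* if $R\leftrightarrow R$, or if $R\leftrightarrow Z\to R$ for some cluster $Z$.

Relay paths are a variant of the post-confounded paths of Karvanen [2026].

Given $\mathbb B'\subseteq\mathbb B$, a cluster *reaches* $R\in\mathbb B'$ if it feeds a vertex of $\mathbb B'$ from which a directed path inside $\mathbb B'$, possibly of length zero, leads to $R$.

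**Definition 5 (Active cascade).** A cascade $C_0,\dots,C_m$ is *active* if there is a set $\mathbb B'\subseteq\mathbb B$ of pairwise confounded vertices with the following properties. It contains an indicator vertex $R_i$ of each $C_i$. Each $R_i$ with $i\ge1$ is reached by some $C_j$ with $j<i$, and $R_0$ is reached by some $C_j$. Moreover, one of the following holds.

- **(a)** Some directed edges of $\mathcal G$ form a tree on $\{C_0,\dots,C_m\}$ in which each vertex has at most one parent and each initial segment $\{C_0,\dots,C_i\}$ is connected.
- **(b)** $\mathcal G$ is a cm-C-DMG, the vertices of $\mathbb B'$ are self-confounded, and each $C_i$ with $i\ge1$ is fed by an earlier cluster.

## 4 Recovering the joint distribution

Throughout this section, $\mathcal G$ is an m-C-DMG or a cm-C-DMG. Our first result adds to the necessary condition (N).

**Theorem 1 (Necessary condition).** *If $\mathcal G$ contains an active cascade, then the joint distribution is not recoverable. This remains true if models must be positive on all missingness patterns and generated by structural causal models with one independent hidden variable per bidirected edge.*

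*If the cascade is of type (a) and $\mathcal G$ has no directed cycle other than self-loops, the conclusion holds for every choice of cluster sizes that admits a compatible m-ADMG.*

To state the recovery formula, fix a block $\mathbb B$ without a cascade. For $C\in\mathbb C_{\mathbb B}$, we use the following notation.

- $X_C$ is the set of variables of $C$ whose indicators lie in $\mathbb B$, and $R_C$ is the set of these indicators. The same notation is used for sets of clusters.
- $O=\mathbb V\setminus X_{\mathbb C_{\mathbb B}}$.
- $\partial C$ is the set of clusters of $\mathbb C_{\mathbb B}\setminus\rho(C)$ that are linked to a member of $\rho(C)$.

The manifest distribution determines

$$g_C(v)=\Pr\big(x_C\mid x_{\partial C},\,o,\,R_C=0,\,R_{\partial C}=0,\,\mathbb R\setminus\mathbb B=0\big).$$

Fix a reference value for each $X_C$. For $S=\{S_1,\dots,S_k\}\subseteq\mathbb C_{\mathbb B}$, let $v^l$ be $v$ with $x_{S_1},\dots,x_{S_l}$ replaced by their reference values. Set $N_\varnothing=1$ and

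$$N_S(v)\propto\prod_{l=1}^k\frac{\kappa_{S_l}(v^{l-1})}{\kappa_{S_l}(v^{l})},\qquad \kappa_C(v)\propto g_C(v)\,N_{\rho(C)\setminus\{C\}}(v).\tag{1}$$

Here $N_S$ is normalized to sum to one over $x_S$, and $\kappa_C$ to sum to one over $x_C$. By Proposition 1, this defines $\kappa_C$ by recursion on $|\rho(C)|$.

**Theorem 2 (Sufficient condition).** *If no block of $\mathcal G$ contains a cascade, then the joint distribution is recoverable. In every model of every compatible m-ADMG,*

$$\Pr(v)=\frac{\Pr(v,\mathbb R=0)}{\prod_{\mathbb B}w_{\mathbb B}(v)},\qquad w_{\mathbb B}(v)=\frac{\Pr(v,\mathbb R=0)}{\Pr(o,\mathbb R\setminus\mathbb B=0)\,N_{\mathbb C_{\mathbb B}}(v)},\tag{2}$$

*where $o$ and $N$ are taken relative to $\mathbb B$.*

Under (S), no cluster of $\mathbb C_{\mathbb B}$ censors any cluster of $\mathbb C_{\mathbb B}$. Theorem 2 therefore contains the sufficient condition of Scott et al. We next give a class on which it cannot be improved.

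**Definition 6 (Tight block).** A block $\mathbb B$ is *tight* if:

1. its vertices are pairwise confounded;
2. every cluster of $\mathbb C_{\mathbb B}$ that is joined to some $R\in\mathbb B$ by a collider path through clusters feeds $R$;
3. either (a) any two linked clusters are joined by a directed edge, or (b) $\mathcal G$ is a cm-C-DMG, the vertices of $\mathbb B$ are self-confounded, and any two linked clusters feed each other.

**Theorem 3 (Necessary and sufficient condition).** *Every cascade in a tight block is active. Consequently, if each block of $\mathcal G$ is tight or satisfies (S), then the joint distribution is recoverable if and only if $\mathcal G$ contains no cascade.*

**Corollary 1.** *The joint distribution is recoverable if and only if there is no cascade in each of the following families. Directed edges between indicator vertices are unrestricted in both.*

1. *Any two indicator vertices are joined by a bidirected edge. No bidirected edge joins a cluster to another vertex. Any two partially observed clusters with a common child cluster are adjacent.*
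2. *$\mathcal G$ is a cm-C-DMG whose indicator vertices are pairwise confounded and self-confounded. Adjacent clusters are joined by directed edges in both directions. Every cluster adjacent to an indicator vertex is a parent of it.*

The first family includes chains, rooted trees and directed cycles of clusters. The second allows any skeleton between clusters, with hidden confounding on any of its edges. It describes an analyst who knows which clusters are directly related, but not in which direction.

**Example 2.** Both graphs of Example 1 belong to the first family. The joint distribution is not recoverable in $\mathcal G_2$. In $\mathcal G_1$, formula (2) recovers it from

$$\Pr(w_1\mid w_3),\quad \Pr(w_2\mid w_1,w_3),\quad \Pr(w_3\mid w_2,w_4),\quad \Pr(w_4\mid w_2).$$

Each term is computed on the records that are complete for the clusters it mentions.

**Example 3.** In $\mathcal G_1$ and $\mathcal G_2$, delete the bidirected edges. Add a fully observed cluster $Z$, with $Z\leftrightarrow R$ and $Z\to R$ for each indicator vertex $R$. The new graphs have no edges between indicator vertices, satisfy (N) and fail (S), so they lie in the gap left by Scott et al. Their single block is tight and their cascades are unchanged. The joint distribution is therefore recoverable in the first and not in the second.

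Clusters that affect nothing else can be removed before applying these theorems. This is a step of the ordered factorization of Mohan et al. [2013].

**Proposition 2 (Pruning).** *Suppose that no cluster censors itself in any block. Let $C$ be a cluster with no child other than itself, whose indicator vertices are not parents of indicator vertices of other clusters. Deleting $C$ and its indicator vertices does not change whether the joint distribution is recoverable.*

**Example 4.** Consider a cm-C-DMG with a fully observed cluster $Z$, bidirected self-loops on $R_X$ and $R_Y$, and the edges

$$X\to Z,\qquad X\to R_Y\leftrightarrow R_X\leftarrow Y.$$

If we add $Z\to Y$, there is no cascade. If we add $Y\to Z$ instead, there is none after pruning $Z$. The joint distribution is recoverable in both cases. If we add both edges, $X$ feeds $Y$, and $X,Y$ is an active cascade of type (b). Thus a cycle can destroy recoverability even though each of its orientations preserves it.

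Finally, Scott et al. show that (N) is unchanged when indicators are merged. They introduce this result as an equivalence between joint recoverability in the two abstractions. That stronger statement does not hold.

**Proposition 3.** *There is an m-C-DMG in which the joint distribution is recoverable, while it is not recoverable in the associated cm-C-DMG.*

## 5 Discussion

Absent edges between clusters can make the joint distribution recoverable even when every cluster is censored by another and all indicators are confounded. The absence of cascades guarantees this in every cluster graph, and it is also necessary when the blocks are tight. The test and the formula use only the cluster graph.

The results have limits. Outside tight blocks, a cascade need not prevent recovery, as the second graph of Example 4 shows, and we do not classify all such cases. The counterexamples may need large state spaces. For cyclic graphs or cascades of type (b), they may also need several variables per cluster.

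Two questions seem natural next steps. One is to treat general unshielded colliders and blocks whose indicators are only partly confounded. The other is to study the efficiency of the plug-in estimator of (2), which is consistent by continuity.

## References

- J. Bang-Jensen, J. Huang and E. Prisner. In-tournament digraphs. *Journal of Combinatorial Theory, Series B*, 59, 1993.
- R. Bhattacharya, R. Nabi, I. Shpitser and J. M. Robins. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.
- D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 51, 1964.
- R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.
- S. Ferreira and C. K. Assaad. Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551, 2025.
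- A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.
- J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.
- K. Mohan and J. Pearl. Graphical models for recovering probabilistic and causal queries from missing data. *NeurIPS*, 2014.
- K. Mohan, J. Pearl and J. Tian. Graphical models for inference with missing data. *NeurIPS*, 2013.
- R. Nabi, R. Bhattacharya and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.
- T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.
- A. Saki and U. Faghihi. The permutation model for finite missing-data tables. arXiv:2612.04829, 2026.
- W. J. Scott, E. Valdano and C. K. Assaad. Missing data and cluster graphs: cluster-level missingness vs variable-level missingness. arXiv:2605.20943, 2026.
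- J. Tian. Recoverability of joint distribution from missing data. arXiv:1611.04709, 2016.
- S. Tikka and J. Karvanen. Monotone missing data: a blessing and a curse. arXiv:2411.03848, 2024.

## A Proofs

### A.1 Proof of Proposition 1

If a member of $\rho(C)$ censors $C$, list $\rho(C)$ in the order of its construction. This is a cascade. Conversely, by induction, every member of a cascade starting at $C$ lies in $\rho(C)$. Blocks, links and censoring are found by graph searches, and each region is built in at most $|\mathbb C_{\mathbb B}|$ additions.

Let $A\in\rho(C)\setminus\{C\}$. Since $\rho(C)$ is closed under the rule for adding clusters, $\rho(A)\subseteq\rho(C)$. If $C$ belonged to $\rho(A)$, a member of $\rho(A)$ would censor it, and a cascade would start at $C$. ∎

### A.2 Proof of Theorem 1

A *sign* is a variable with values in $\{-1,1\}$. An *idle* variable is a fair sign independent of everything else. In this subsection, each structural causal model (SCM) has one independent finite hidden variable per bidirected edge. Its law satisfies the global Markov property of its graph and of every acyclic supergraph [Richardson, 2003].

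Call a variable-level edge *real* if its image is an edge of $\mathcal G$. Otherwise, call it *relayed* in either of two cases:

- it is $a\to a'$, and the cluster of $a$ feeds the vertex of $a'$ by a relay path whose last edge is bidirected;
- it is $r\leftrightarrow r'$, and these indicators lie in two confounded vertices or in one self-confounded vertex.

A relay path that ends at an indicator vertex always has a bidirected last edge, since indicators have no substantive children.

The first lemma is an edge replacement of the kind used by Karvanen [2026].

**Lemma 1.** *Suppose two SCMs on the same m-ADMG use only real or relayed edges. Suppose they have strictly positive laws, equal manifest distributions and different joint distributions. Then such a pair exists on an m-ADMG compatible with $\mathcal G$.*

*Proof.* Consider a relayed edge $a\to a'$ with intermediate clusters $Z_1,\dots,Z_k$. Encode $a$ in a finite cyclic group. Add a fully observed variable $z_l$ to each $Z_l$. Put independent uniform hidden variables $u_1,\dots,u_k$ on the successive edges of $z_1\leftrightarrow\dots\leftrightarrow z_k\leftrightarrow a'$, and set

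$$z_1=a+u_1,\qquad z_l=z_{l-1}-u_{l-1}+u_l\quad(2\le l\le k).$$

The mechanism of $a'$ can use $z_k-u_k$ in place of $a$, so the relayed edge can be deleted. Since $z_l=a+u_l$, the new variables are jointly uniform and independent of the old ones.

For a relayed edge $r\leftrightarrow r'$, name its ends so that the relay leads to $r'$. Move its hidden variable to $r\leftrightarrow z_1$ and transmit it to $r'$ in the same way. Neither operation creates a directed cycle. After all replacements, every edge is real.

It remains to represent the unused vertices and edges of $\mathcal G$. Fill the unused vertices with idle variables and independent fair indicators. Represent each unused edge by an edge that the mechanisms ignore, with fresh idle endpoints. In an m-C-DMG, an endpoint at an indicator vertex must be the indicator itself. This creates no cycle, because the directed graph on its indicators is acyclic and no directed edge leads from an indicator to a substantive variable.

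All these steps preserve the stated properties of the pair. ∎

Fix an active cascade $C_0,\dots,C_m$. We next construct the substantive variables from signs of two kinds: *carriers*, which lie in $C_0,\dots,C_m$ and are partially observed, and fully observed *auxiliary* signs.

**Lemma 2.** *There are such signs, with a strictly positive law $p$, for which the following hold.*

1. *The cluster $C_0$ has a single carrier $x$. It is fair and independent of the auxiliary signs.*
2. *For each $0\le j\le m$, there are a product $y_j$ of carriers in $C_j$ and a constant $\lambda_j>0$ such that, whenever $j<i\le m+1$,*
$$E_p\big[y_j\mid x,\ \text{the auxiliary signs},\ \text{the carriers in }C_i,\dots,C_m\big]=\lambda_jx.\tag{3}$$
3. *For $|\varepsilon|<1$, both $p$ and $(1+\varepsilon x)p$ are generated by SCMs on one acyclic graph with real or relayed edges.*

*In type (a), the carriers in each cluster are the coordinates of a single variable. In type (b), each carrier is a separate variable.*

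*Proof.* In type (a), use the tree of Definition 5. In type (b), form a tree by joining each $C_i$, $i\ge1$, to an earlier cluster that feeds it. In both cases, the tree path from $C_0$ to $C_j$ lies in $\{C_0,\dots,C_j\}$.

Set $y_0=x$ and $\lambda_0=1$. For each $j\ge1$, send a signal along this path, starting from $x$ and using fresh signs. We call these signs *leg $j$*. Below, each $\xi$ or $\xi'$ is a fresh independent noise sign of mean $1/2$. Suppose the current signal is $a$, in cluster $A$, and the next cluster is $A'$.

- Suppose the type is (b) and $A$ feeds $A'$ by a relay path ending in $Z_k\leftarrow A'$. Create a fair carrier $b$ in $A'$, an auxiliary sign $z=ab\xi$ in $Z_k$, and a carrier $b'=z\xi'$ in $A'$. The new signal is $bb'=a\xi\xi'$.
- In every other case, create the carrier $a\xi$ in $A'$. It is the new signal.

Let $y_j$ be the last signal of leg $j$. Each new sign can take both values given the earlier ones, so $p>0$.

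Each auxiliary sign contains a fresh fair factor $b$. Hence $x$, the auxiliary signs and the noises are mutually independent, which proves item 1.

Each carrier is a function of $x$ and of the auxiliary signs and noises of its own leg. Leg $j$ has no carrier in $C_i,\dots,C_m$. The conditioning variables in (3) are therefore independent of the noises of leg $j$. Since $y_j$ is $x$ times the product of these noises, item 2 follows.

In type (b), the construction is itself an SCM with real or relayed edges. Its variable $x$ has no parents, so multiplication by $1+\varepsilon x$ changes only the mechanism of $x$. In type (a), there are no auxiliary signs. Both laws are then products of positive functions on the vertices and edges of the tree. Summing out leaves successively shows that such a law factorizes along the orientation of the tree away from any root. The tree of Definition 5 is oriented in this way, which proves item 3. ∎

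The last lemma constructs the missingness mechanism. It expands the law around the uniform distribution, an approach also used by Evans [2018]. For a set $K$ of indices, write $\sigma_K=\prod_{r\in K}\sigma_r$, and define $y_J$ similarly. A vertex counts as its own ancestor.

**Lemma 3.** *Consider a directed acyclic graph on signs $(\sigma_r)_{r\in I}$, with a bidirected edge between any two of them. Each vertex may read some of the input signs $y_0,\dots,y_m$. Let $L$ be the span of the monomials $\sigma_Ky_J$ such that $K\ne\varnothing$ and each $y_j$, $j\in J$, is read by an ancestor of $K$. For every $F\in L$ close enough to zero, some SCM on this graph has conditional law $2^{-|I|}(1+F)$ given the inputs.*

*Proof.* For each such monomial $\alpha=\sigma_Ky_J$, let $D_\alpha$ be the set of ancestors of $K$. Assign each $\sigma_r$ with $r\in D_\alpha\setminus K$ to a child of $r$ in $D_\alpha$. Assign each $y_j$ with $j\in J$ to a vertex of $D_\alpha$ that reads it. Let $h_{\alpha,r}$ be the product of the signs assigned to $r$. Then

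$$\prod_{r\in D_\alpha}\sigma_rh_{\alpha,r}=\alpha.$$

Choose a spanning tree of bidirected edges on $D_\alpha$, and put a fresh fair hidden sign on each of its edges. Let $U_{\alpha,r}$ be the product of those incident to $r$. For $D\subseteq D_\alpha$, the mean of $\prod_{r\in D}U_{\alpha,r}$ is one if $D=\varnothing$ or $D=D_\alpha$. Otherwise it is zero, since some tree edge has exactly one end in $D$.

Given small numbers $t=(t_\alpha)$, choose numbers $c_{\alpha,r}$ of absolute value $|t_\alpha|^{1/|D_\alpha|}$ whose product over $r\in D_\alpha$ is $t_\alpha$. Draw $\sigma_r$ with probability

$$\frac12\Big(1+\sigma_r\sum_{\alpha:\,r\in D_\alpha}c_{\alpha,r}U_{\alpha,r}h_{\alpha,r}\Big).$$

This is a valid mechanism for small $t$. Multiplying over $r$ and averaging over the hidden signs gives $2^{-|I|}(1+\Phi(t))$, where

$$\Phi(t)=\sum_{\mathcal F}\ \prod_{\alpha\in\mathcal F}t_\alpha\,\alpha .$$

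The sum runs over nonempty families $\mathcal F$ whose sets $D_\alpha$ are pairwise disjoint. The sets $K$ in such a family are also disjoint, so $\Phi(t)\in L$. Thus $\Phi$ is a polynomial map from $L$ to $L$. It vanishes at zero and its derivative there is the identity. The inverse function theorem completes the proof. ∎

We now prove the theorem.

**The indicators.** Take the variables of Lemma 2, placing the indicators of the carrier variables of $C_i$ in $R_i$. Give each remaining vertex of $\mathbb B'$ one indicator, attached to an idle variable. Let $I$ be the set of all these indicators. Any two of them can be joined by a real or relayed bidirected edge. In type (a), this uses the fact that each vertex holds only one indicator.

For each $R\in\mathbb B'$ reached by the cascade, let $j(R)$ be the least $j$ such that $C_j$ reaches $R$. Let $d(R)$ be the least length of a directed path witnessing this.

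- If $d(R)=0$, let every indicator in $R$ read $y_{j(R)}$, using real or relayed edges.
- Otherwise, let $R^-$ precede $R$ on a shortest such path. Make one indicator of $R^-$ a parent of every indicator in $R$.

In the second case, any cluster that reaches $R^-$ also reaches $R$. Hence $j(R^-)=j(R)$ and $d(R^-)=d(R)-1$. The graph on $I$ is therefore acyclic, and every indicator in $R$ has an ancestor that reads $y_{j(R)}$.

**The two models.** List the carrier variables as $V_1,\dots,V_n$: first those of $C_1$, then those of $C_2$, and so on, with $V_n=x$ last. Let $\sigma_k=1-2R_{V_k}$, which equals $1$ when $V_k$ is recorded. For $V_k$ in $C_i$, put $\theta_k=y_{j(R_i)}/\lambda_{j(R_i)}$. Define

$$F=\varepsilon\sum_{k=1}^n\theta_k\,\sigma_k\prod_{l<k}(1-\sigma_l).$$

Every monomial of the $k$-th term contains $\sigma_k$, so $F\in L$. By Lemmas 2 and 3, for small $\varepsilon>0$ the laws

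$$P=2^{-|I|}(1+\varepsilon x)\,p,\qquad P'=2^{-|I|}(1+F)\,p$$

are strictly positive and generated by SCMs on the same graph. Here $p$ includes the idle variables. The mean of $x$ is $\varepsilon$ under $P$ and zero under $P'$, so the joint distributions differ.

**The manifest distributions.** Fix the values of all indicators, and let $V_{\rm rec}$ be the recorded variables. We must show that

$$E_p[F\mid V_{\rm rec}]=E_p[\varepsilon x\mid V_{\rm rec}].\tag{4}$$

Suppose first that $V_k$ is the first recorded carrier variable. Then

$$F=\varepsilon\Big(2^{k-1}\theta_k-\sum_{l<k}2^{l-1}\theta_l\Big).$$

If $k<n$, let $C_i$ be the cluster of $V_k$. If $k=n$, put $i=m+1$. Each of $\theta_1,\dots,\theta_k$ has the form $y_j/\lambda_j$ with $j<i$. Every recorded carrier other than $x$ lies in $C_i,\dots,C_m$. Hence (3) gives

$$E_p[F\mid x,V_{\rm rec}]=\varepsilon x\Big(2^{k-1}-\sum_{l<k}2^{l-1}\Big)=\varepsilon x,$$

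which implies (4).

If no carrier is recorded, (3) with $i=m+1$ gives $E_p[F\mid x,V_{\rm rec}]=-(2^n-1)\varepsilon x$. Both sides of (4) then vanish by item 1 of Lemma 2. Lemma 1 now proves the first part of the theorem.

**Prescribed sizes.** Suppose the type is (a) and the only directed cycles of $\mathcal G$ are self-loops. Take any compatible m-ADMG with the prescribed sizes, and select one indicator in each vertex of $\mathbb B'$. Let these indicators and their variables play the roles above. Store each variable introduced for a relayed edge as an extra coordinate of some variable in its cluster. Make everything else idle, and add the edges used by the construction.

Each added edge joins distinct vertices of $\mathcal G$, so no directed cycle is created and compatibility is preserved. Some extra coordinates may now be masked. The new manifest data are a function of the old ones, so their distributions still agree. ∎

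### A.3 Proof of Theorem 2

We use two standard facts. The first also appears in the arguments of Scott et al. [2026]. The second is a case of the augmentation criterion of Richardson [2003].

**Lemma 4.** *A walk between distinct vertices, on which every intermediate occurrence is a collider, contains a collider path between them. In particular, this applies to the image in $\mathcal G$ of a variable-level collider path whose ends lie in distinct vertices.*

*Proof.* Keep the part from the last visit to the first endpoint up to the next visit to the other endpoint. Whenever an intermediate vertex occurs twice, delete the part between the two occurrences. Both remaining edges at that vertex have an arrowhead there. ∎

**Lemma 5.** *Let $\mathbb A$ be a set of vertices of an m-ADMG that contains its own ancestors, and let $S,T\subseteq\mathbb A$ be disjoint. Suppose that $T$ contains every vertex of $\mathbb A\setminus S$ joined to $S$ by a collider path inside $\mathbb A$. Then, in every model, $S$ is independent of $\mathbb A\setminus(S\cup T)$ given $T$.*

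*Proof.* Suppose a path between these two sets is active given $T$. Its vertices are ancestors of its endpoints or of $T$, so it lies in $\mathbb A$. Start it at its last vertex in $S$. By assumption it is not a collider path. Its first non-collider is joined to $S$ by a collider path, so it belongs to $T$ and blocks the path. This is a contradiction. ∎

We now prove the theorem. Fix a model of a compatible m-ADMG. All conditioning events below have positive probability, by positivity over complete cases.

**Separating the blocks.** By Lemma 4, no variable-level collider path joins indicators of different blocks. Apply Lemma 5 to the whole graph, with $S=\mathbb B$ and $T=\mathbb V$. Each block is independent of all the others given $\mathbb V$. Therefore

$$\Pr(\mathbb R=0\mid v)=\prod_{\mathbb B}\Pr(\mathbb B=0\mid v),\qquad \Pr(\mathbb B=0\mid v)=\frac{\Pr(v,\mathbb R=0)}{\Pr(v,\mathbb R\setminus\mathbb B=0)}.\tag{5}$$

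Fix $\mathbb B$ and write $Q=\Pr(\,\cdot\mid\mathbb R\setminus\mathbb B=0)$. By (5), it suffices to prove that $N_{\mathbb C_{\mathbb B}}(v)=Q(x_{\mathbb C_{\mathbb B}}\mid o)$.

**Isolating a region.** Fix $C\in\mathbb C_{\mathbb B}$. No member of $\rho(C)$ censors $C$, by Proposition 1. No member censors a cluster of $\partial C$ either, since that cluster would then belong to $\rho(C)$.

Let $\mathbb R'$ be the set of indicators that are ancestors of $R_C\cup R_{\partial C}$. Directed edges between indicators stay within blocks. Thus $\mathbb R'\subseteq\mathbb B$, and

$$\mathbb A=\mathbb V\cup(\mathbb R\setminus\mathbb B)\cup\mathbb R'$$

contains its own ancestors.

Consider a collider path inside $\mathbb A$ that starts in $X_{\rho(C)}$. Suppose it meets $\mathbb B$, first at $r\in\mathbb R'$. No earlier vertex is an indicator, since it would be in the same block as $r$. By Lemma 4, a member of $\rho(C)$ is joined to the vertex of $r$ by a collider path through clusters. This member censors $C$ or a cluster of $\partial C$, which is impossible.

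The path therefore avoids $\mathbb B$. If it ends in $X_A$ with $A\notin\rho(C)$, Lemma 4 gives $A\in\partial C$. So Lemma 5 applies with $S=X_{\rho(C)}$ and $T=X_{\partial C}\cup O\cup(\mathbb R\setminus\mathbb B)$. It yields

$$g_C(v)=Q(x_C\mid x_{\partial C},o)=Q\big(x_C\mid v\setminus x_{\rho(C)}\big).\tag{6}$$

**Assembling the conditionals.** Suppose that $\kappa_A(v)=Q(x_A\mid v\setminus x_A)$ for every $A$ in a set $S$ of $k$ clusters. The configurations $v^{l-1}$ and $v^l$ differ only in $x_{S_l}$. The product in (1) therefore telescopes to $Q(v)/Q(v^k)$, which is the identity of Brook [1964]. Since $v^k$ does not depend on $x_S$, normalization gives

$$N_S(v)=Q(x_S\mid v\setminus x_S).\tag{7}$$

We prove $\kappa_C(v)=Q(x_C\mid v\setminus x_C)$ by induction on $|\rho(C)|$. By Proposition 1 and the induction hypothesis, (7) holds for $S=\rho(C)\setminus\{C\}$. Multiplying by (6) gives

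$$g_C(v)\,N_{\rho(C)\setminus\{C\}}(v)=Q\big(x_{\rho(C)}\mid v\setminus x_{\rho(C)}\big).$$

Normalizing over $x_C$ completes the induction. Equation (7) with $S=\mathbb C_{\mathbb B}$ now proves (2). Every probability entering (2) concerns only variables that are recorded on the event considered, so the formula is a function of the manifest distribution. ∎

### A.4 Proof of Theorem 3 and Corollary 1

Let $C_0,\dots,C_m$ be a cascade in a tight block, and take $\mathbb B'=\mathbb B$. Conditions 1 and 2 of Definition 6 give the required confounding and reaching properties. Under condition 3(b), each $C_i$ with $i\ge1$ is fed by an earlier cluster to which it is linked. The cascade is then active of type (b).

Under condition 3(a), we build the tree by induction on $i$. The argument is akin to those used for in-tournament digraphs [Bang-Jensen et al., 1993]. Suppose the tree has been built on $\{C_0,\dots,C_{i-1}\}$.

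If one of these clusters is a parent of $C_i$, attach $C_i$ as its child. Otherwise, $C_i\to C_j$ for some $j<i$, because $C_i$ is linked to an earlier cluster. If $C_j$ has a parent $C_l$ in the tree, the path $C_i\to C_j\leftarrow C_l$ links $C_i$ and $C_l$. Hence $C_i\to C_l$. Repeating this shows that $C_i$ is a parent of the root, and we attach $C_i$ as the new root.

Each initial segment remains connected, and each vertex has at most one parent. The cascade is thus active of type (a). A block satisfying (S) has no cascade, so Theorems 1 and 2 give the equivalence.

In both families of the corollary, there is a single block. In the first, a collider path through clusters from a cluster to an indicator vertex is a single directed edge. Two linked clusters are adjacent or have a common child cluster. The block is therefore tight under 3(a).

In the second family, take a collider path through clusters that starts at a cluster. Replace its first edge by the directed edge leaving that cluster. The result is a directed edge or a relay path, so the block is tight under 3(b). ∎

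### A.5 Proof of Proposition 2

A counterexample for the smaller graph extends to $\mathcal G$ by adding idle variables and ignored edges, as in Lemma 1.

Conversely, suppose the joint distribution is recoverable in the smaller graph. The retained vertices contain their own ancestors. The margin of any model on these vertices is therefore a model for the smaller graph, so $\Pr(v\setminus c)$ is recoverable.

Let $T$ be the union of the other clusters joined to $C$ by a collider path through clusters. Let $\mathbb R_0$ be the set of all indicators of variables in $T\cup C$, and let $\mathbb A$ consist of $\mathbb V$ and the ancestors of $\mathbb R_0$.

Suppose a collider path inside $\mathbb A$ starts in $C$ and meets an indicator, first at $r$. Then $r$ is an ancestor of an indicator of some cluster $A\subseteq T\cup C$. By Lemma 4, a collider path through clusters joins $C$ to the vertex of $r$. If $A\neq C$, prepend a collider path through clusters from $A$ to $C$. Every edge between $C$ and another vertex has an arrowhead at $C$, so Lemma 4 applies to the resulting walk. In either case $A$ censors itself, a contradiction.

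Lemma 5 with $S=C$ now gives $\Pr(c\mid v\setminus c)=\Pr(c\mid t,\mathbb R_0=0)$. The manifest distribution determines the right-hand side. ∎

### A.6 Proof of Proposition 3

Take clusters $X=\{X_1,X_2\}$ and $Y$, with edges

$$X\to Y,\qquad Y\to R_{X_1},\qquad X\to R_Y,\qquad R_{X_2}\leftrightarrow R_Y .$$

The blocks are $\{R_{X_1}\}$ and $\{R_{X_2},R_Y\}$. The first has no censoring relation. In the second, the only one is that $X$ censors $Y$. There is no cascade, so Theorem 2 applies.

After merging indicators, the graph contains $X\to Y$ and $X\to R_Y\leftrightarrow R_X\leftarrow Y$. Then $X,Y$ is an active cascade of type (a). Theorem 1 applies, with the original cluster sizes. ∎

## B Relationship with earlier graphical conditions

We read the graphs of Examples 1 and 3 with one variable per cluster.

**Sufficient conditions.** The joint distribution is recoverable in $\mathcal G_1$, but the following approaches do not establish this.

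- Nabi et al. [2020] prove that, with positivity on all patterns, the full law is identified exactly when no collider path joins a variable to its own indicator. The graph $\mathcal G_1$ contains $W_1\to R_{W_2}\leftrightarrow R_{W_1}$.
- No method that leaves the joint distribution unrestricted, such as that of Guo and Nabi [2026], can succeed. Adding $W_1\to W_4$ creates the active cascade $W_1,W_4$.
- The algorithm REJ of Tian [2016] fails on the factor $\Pr(w_1)$. The variable $W_1$ is an ancestor of $R_{W_1}$, and the algorithm cannot remove the factor of $R_{W_1}$.

Theorem 2 does not contain the criterion of Nabi et al., which assumes stronger positivity. The path $X\to R_Y\to R_X$ satisfies their criterion and gives a cascade with $m=0$. When only complete cases must have positive probability, this path does prevent recovery [Tikka and Karvanen, 2024].

**Necessary conditions.** The graph $\mathcal G_2$ satisfies (N). It also contains neither of the obstructions of Karvanen [2026]. Extended self-censoring would require an edge $X\to R_X$ or a bidirected edge at a substantive variable. An extended criss-cross would require a directed path between indicators.

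The closest earlier construction is in Lemma 7 of Saki and Faghihi [2026]. It treats two adjacent variables that censor each other and whose indicators are connected through hidden causes. This corresponds to a cascade with $m=1$, and $\mathcal G_2$ has no cascade with $m<3$.

Finally, Mohan and Pearl [2014] state (N) as necessary and sufficient for m-ADMGs without edges between indicators. The second graph of Example 3 shows that it is not sufficient. This can also be deduced from the construction of Saki and Faghihi.
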